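\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\Err}{\mathrm{Err}_Q^{\mathrm{edge}}}
\newcommand{\Me}{\mathcal{M}_Q^{\mathrm{edge}}}
\newcommand{\Mn}{\mathcal{M}_Q^{\mathrm{node}}}
\newcommand{\de}{d_{\mathrm{edge}}}

\title{N2E without Linear Programs: A Short Proof of the Reduction
from Node- to Edge-Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy (DP) for graphs can hide a single edge, or a node with all
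its edges. Hu, Ding, and Dong showed that every edge-DP mechanism can be made
node-DP in polynomial time. Their reduction divides the privacy budget by
roughly the true maximum degree $\deg(G)$ and clips edges at only
$O(\log\log\deg(G)/\eps)$ nodes. Its proof relaxes a node deletion problem to a
linear program, rounds the solution, runs the sparse vector technique, and
corrects the result with a second noisy query. We obtain the same guarantees
from the degree sequence and one uniform random number. Each candidate
threshold is scored by a shifted $h$-index, and one candidate is drawn from an
explicit distribution whose formula gives both privacy and accuracy. The proof
is self-contained, the constants are smaller, and the reduction takes linear
time. We also correct the budget for $\delta$ at large $\eps$, where the
original statement fails.
\end{abstract}

\section{Introduction}

Statistics of a network can reveal facts about the people in it, and
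\emph{differential privacy} (DP)~\cite{DMNS} limits what they reveal. For graphs
it has two standard forms~\cite{Hay}. \emph{Edge-DP} hides one relationship,
and \emph{node-DP} hides one person with all of their relationships. Edge-DP
mechanisms are much easier to design, so one would like to reuse them under
node-DP.

Group privacy does this if the privacy budget is divided by a public bound
$\widehat N$ on the number of nodes, but the resulting noise overwhelms a sparse
graph. The N2E framework of Hu, Ding, and Dong~\cite{HDD} replaces $\widehat N$
by a number close to the maximum degree $\deg(G)$ of the input. It privately
chooses a degree threshold, clips the graph, and runs the edge-DP mechanism on
what remains. There are two things to prove.

\textbf{Challenge 1. Stability of clipping.} Graphs that differ in one node
must differ in few edges once they are clipped. A short known argument
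\cite{JSW} gives this whenever few nodes reach the threshold.

\textbf{Challenge 2. Private choice of the threshold.} The threshold must be
reached by few nodes, must not greatly exceed $\deg(G)$, and must itself be
node-DP. This is the main technical part of~\cite{HDD}. There, a threshold is
scored by the number of nodes that must be deleted to enforce it. This number is
hard to compute, so it is replaced by a linear program (LP) and recovered
approximately by rounding. The sparse vector technique (SVT) picks a threshold,
and a second private query to the LP raises it to a safe level.

\textbf{Problem Statement.} \emph{Can the guarantees of N2E be proved directly,
with no optimization over subgraphs and only one private selection step?}

\subsection{Our Results}

They can. Given any task $Q$ and any edge-DP mechanism for it, we construct an
$(\eps,\delta)$-node-DP mechanism (Theorem~\ref{thm:privacy}) whose error, with
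probability at least $1-\beta$, is at most
\[
 |Q(G)-Q(\overline G)|
 +\Err\Bigl(\overline G,\frac{\eps}{6\tau^*},
 \frac{c_\eps\delta}{4\tau^*},\frac{\beta}{3}\Bigr)
\]
(Theorem~\ref{thm:utility}). Here $\Err$ is the error of the edge-DP mechanism,
$\overline G$ arises from $G$ by deleting edges at no more than $K$ nodes, and
$K$ and $\tau^*$ are bounded as in Table~\ref{tab:compare}. These are the
privacy and utility guarantees of \cite[Section~4.4]{HDD}, obtained with a
different threshold selector.

The factor $c_\eps=\min\{1,e^{(10-\eps)/6}\}$ is $1$ for all $\eps\le10$, which
includes the whole range that~\cite{HDD} describes as usual. It is absent
from~\cite{HDD}, where group privacy is stated without an exponential factor on
$\delta$. Remark~\ref{rem:large} shows that some correction is necessary for
large $\eps$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
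\begin{tabular}{l||c|c}
\toprule
 & \textbf{This paper} & \textbf{Hu, Ding, and Dong~\cite{HDD}}\\
\midrule
Score & shifted $h$-index & node deletion number, LP, rounding\\
Selection & one explicit distribution & SVT, then the Laplace mechanism\\
Computation & linear time & $O(\log\deg(G))$ LPs\\
Clipped nodes & $K=\frac3\eps\ln\frac{25L}{\beta^2}$
 & $K_0=\frac{36}\eps\ln\frac{36L}{\beta^2}$\\
Bound on $\tau^*$
 & $\max\bigl\{6\deg(G),\,3\lceil\frac3\eps\ln\frac{50}{\beta^2\delta}\rceil\bigr\}$
 & $6\deg(G)+K_0+\frac{18}\eps\ln\max\{\frac2\delta,\frac3\beta\}+1$\\
\bottomrule
\end{tabular}
\caption{The two reductions for $\deg(G)\ge1$, with $L=\log_2(4\deg(G))$. The
bounds on the right come from \cite[Section~4.3.3]{HDD}, evaluated at the
parameters $(2\eps/3,\delta/2,2\beta/3)$ used in that framework.}
\label{tab:compare}
\end{table}

Two observations account for the simplification. First, the deletion number is
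needed only to certify that at most $k$ nodes have degree $t+k$ or more, where
$t$ is a candidate threshold. The least such $k$ already has sensitivity one,
so it can serve as the score. This removes the deletion problem, the LP, and the
rounding. Second, if the candidates start at about
$\eps^{-1}\log(1/(\beta\delta))$, then the selected candidate exceeds its own
score except with probability $\delta$. This removes the second private query.

\section{Related Work}

The first node-DP mechanisms used projections and Lipschitz extensions
\cite{BBDS,CZ,KNRS}. For a fixed statistic, a degree threshold can be tuned by
the generalized exponential mechanism~\cite{RS}. Scoring a value by the number
of deletions needed to attain it is the idea behind the shifted inverse
mechanism~\cite{FDY}.

Apart from~\cite{HDD}, the closest work is that of Jain, Smith, and
Wagaman~\cite{JSW}, who reduce node-DP to edge-DP for a degree bound supplied by
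the user. The stability of the clipping rule of Blocki et al.~\cite{BBDS}, our
Lemma~\ref{lem:clip}, is their result. They also observe that if at most $\ell$
nodes have degree above $D$, then after a node is inserted at most $\ell+1$ have
degree above $D+1$. From this they obtain a linear-time substitute for the
deletion number, which they use in a propose-test-release argument~\cite{DL}.
Our score rests on the same observation. We use it to select the threshold, with
a bound on the clipped nodes that does not depend on $\delta$. More recently,
Aden-Ali et al.~\cite{ASSSU} gave a randomized projection that is stable in
distribution on every graph. It too takes the target degree as input, and its
analysis uses concurrent composition.

The $h$-index is due to Hirsch~\cite{Hirsch} and was studied for degree
sequences by Eppstein and Spiro~\cite{ES}. Running SVT~\cite{DNRRV} along a
geometric grid is a standard way to find a scale privately~\cite{DY,Durfee}. The
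distribution we sample is that of SVT with Gumbel noise, whose closed form and
privacy were established by Durfee~\cite[Lemmas~3.2 and~3.3]{Durfee}. We take
the closed form as the definition and so need no theorem about SVT. Our
contribution is to show that these elementary pieces give all the guarantees of
N2E. Everything we use is proved below.

\section{Preliminaries}

\subsection{Notation}

Graphs are finite, simple, and undirected, with $N$ nodes and $M$ edges. Nodes
have identifiers, and we fix a public order on pairs of identifiers, such as the
lexicographic one. We write $\deg(G)$ for the maximum degree and $N_\tau(G)$ for
the number of nodes of degree at least $\tau$. Let
$L=\log_2(4\max\{\deg(G),1\})$.

Two graphs are \emph{node neighbors} if one is the other with a node and its
edges removed. They are \emph{edge neighbors} if they differ by one edge or by
one isolated node, and $\de$ is the least number of such steps between two
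graphs. Isolated nodes need some convention, since otherwise printing the node
set would be edge-DP. The edge distance in~\cite{HDD} ignores them. We count
them, as in~\cite{JSW}, which asks less of the edge-DP mechanism and in
particular covers mechanisms that read only the edge set.

\subsection{Differential Privacy}

Throughout, $\eps>0$ and $\beta,\delta\in(0,1)$.

\begin{definition}[Differential Privacy]
A mechanism $\mathcal M$ is $(\eps,\delta)$-node-DP if
$\Pr[\mathcal M(G)\in S]\le e^\eps\Pr[\mathcal M(G')\in S]+\delta$ for all node
neighbors $G,G'$ and all events $S$. It is $\eps$-node-DP if this holds without
the term $\delta$. Edge-DP is defined in the same way with edge neighbors.
\end{definition}

\begin{lemma}[Group Privacy]\label{lem:group}
Let $\lambda$ be a positive integer. If $\mathcal M$ is
$(a/\lambda,b/\lambda)$-edge-DP and $\de(G,G')\le\lambda$, then
\[
 \Pr[\mathcal M(G)\in S]\le e^a\Pr[\mathcal M(G')\in S]+b\int_0^1e^{ax}\,dx .
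\]
\end{lemma}

\begin{proof}
Apply the definition at each step from $G$ to $G'$. The additive terms total at
most $\frac b\lambda\sum_{j=0}^{\lambda-1}e^{aj/\lambda}$, which is $b$ times a
lower Riemann sum of the integral.
\end{proof}

We are given a task $Q$ and a mechanism $\Me(\cdot,\eps',\delta')$ that is
$(\eps',\delta')$-edge-DP for each choice of budgets. On a graph $H$, its output
is within $\Err(H,\eps',\delta',\beta')$ of $Q(H)$ with probability at least
$1-\beta'$. Errors may be measured in any norm $|\cdot|$.

\section{Methodology}

Section~\ref{sec:roadmap} motivates the score. Sections~\ref{sec:clip}
and~\ref{sec:select} deal with the two challenges, and Section~\ref{sec:combine}
proves the main theorems.

\subsection{Strawman and Roadmap}\label{sec:roadmap}

We want a threshold $t$ for which $N_t(G)$ is small, so the obvious score is
$N_t(G)$. Its sensitivity is unbounded: joining a new node to every node of a
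$(t-1)$-regular graph raises it from $0$ to at least $N$. In this example,
however, the old nodes only just reach the threshold. In general, if $G'$ is $G$
with one node inserted, then each old degree rises by zero or one, so for every
$s$,
\begin{equation}\label{eq:shift}
 N_s(G)\le N_s(G')\qquad\text{and}\qquad N_{s+1}(G')\le N_s(G)+1 .
\end{equation}
We will therefore use a score in which the threshold and the permitted count
rise together. It lets us select a $t$ with $N_{2t}(G)<t$. Clipping at $2t$ then
turns one node into at most $3t$ edge steps, which group privacy can absorb.

\subsection{Distance-Preserving Clipping}\label{sec:clip}

Let $\tau$ be a positive integer. Each node lists its edges in the public order
and \emph{rejects} all but the first $\tau$. The graph $\Clip(G,\tau)$ consists
of all nodes of $G$ and the edges that neither endpoint rejects~\cite{BBDS}.
Only nodes counted by $N_\tau(G)$ can reject an edge.

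\begin{lemma}[\cite{JSW}; also \cite{HDD}]\label{lem:clip}
For node neighbors $G$ and $G'$,
\[
 \de\bigl(\Clip(G,\tau),\Clip(G',\tau)\bigr)\le\tau+N_\tau(G)+1 .
\]
\end{lemma}

\begin{proof}
By the first inequality in~\eqref{eq:shift}, it suffices to treat the case in
which $G'$ is $G$ with a node $u$ inserted. The list of an old node gains at
most one entry. That node still rejects every edge it rejected before. The only
old edge it can newly reject is its former $\tau$-th edge, which exists only if
its degree in $G$ is at least $\tau$. Hence the clipped graphs differ in at most
$N_\tau(G)$ old edges, at most $\tau$ edges at $u$, and the node $u$.
\end{proof}

\subsection{Maximum Degree Approximation}\label{sec:select}

We score a positive integer $t$ by the \emph{shifted $h$-index}
\begin{equation}\label{eq:score}
 h_t(G)=\min\{k\in\mathbb Z_{\ge0}: N_{t+k}(G)\le k\}.
\end{equation}

\begin{lemma}\label{lem:score}
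The score has three properties.
\begin{enumerate}
\item \textbf{Vanishing:} if $t>\deg(G)$, then $h_t(G)=0$.
\item \textbf{Certification:} if $h_t(G)\le t$, then $N_{2t}(G)\le h_t(G)$.
\item \textbf{Monotone sensitivity:} if $G'$ is $G$ with one node inserted,
then $h_t(G)\le h_t(G')\le h_t(G)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t>\deg(G)$, then $N_t(G)=0$. If $k=h_t(G)\le t$, then
$N_{2t}(G)\le N_{t+k}(G)\le k$. Finally, by~\eqref{eq:shift}, a value $k$ that is
feasible in~\eqref{eq:score} for $G'$ is feasible for $G$, and if $k$ is feasible
for $G$, then $k+1$ is feasible for $G'$.
\end{proof}

Algorithm~\ref{alg:select} gives each candidate a weight that decays
exponentially with its score. It adds up the weights until their total reaches a
random level. The weights equal $1/\gamma$ for all large $i$, so it always
stops.

\begin{algorithm}[ht]
\caption{Threshold Selection}\label{alg:select}
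\DontPrintSemicolon
\KwIn{Graph $G$, parameters $\eta>0$ and $\gamma,\delta\in(0,1)$}
\KwOut{A positive integer $t$}
$t_1\gets\bigl\lceil\frac1\eta\ln\frac{2}{\gamma^2\delta}\bigr\rceil$,\quad
$W_0\gets1$,\quad $U\gets$ a uniform sample from $(0,1)$\;
\For{$i=1,2,3,\dots$}{
 $t_i\gets2^{i-1}t_1$,\quad
 $w_i\gets\gamma^{-1}\exp(-\eta\,h_{t_i}(G))$,\quad
 $W_i\gets W_{i-1}+w_i$\;
 \lIf{$W_i\ge1/U$}{\Return $t=t_i$}
}
\end{algorithm}

\begin{lemma}\label{lem:select}
Algorithm~\ref{alg:select} satisfies the following.
\begin{enumerate}
\item \textbf{Privacy:} it is $2\eta$-node-DP.
\item \textbf{Safety:} with probability at least $1-\gamma\delta$, we have
$N_{2t}(G)<t$.
\item \textbf{Accuracy:} with probability at least $1-3\gamma$,
\[
 t\le\max\{2\deg(G),t_1\}\qquad\text{and}\qquad
 N_{2t}(G)\le\frac1\eta\ln\frac{L}{\gamma^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be the index at which the algorithm stops. Since the $W_i$ increase,
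$I>i$ holds exactly when $U<1/W_i$. Therefore
\begin{equation}\label{eq:law}
 \Pr[I>i]=\frac1{W_i},\qquad
 \Pr[I=i]=\frac1{W_{i-1}}-\frac1{W_i}=\frac{w_i}{W_{i-1}W_i}\le w_i .
\end{equation}

\emph{Privacy.} By Lemma~\ref{lem:score}(3), inserting a node multiplies every
$w_i$, and hence every $W_i$, by a factor in $[e^{-\eta},1]$. It therefore
multiplies $w_i/(W_{i-1}W_i)$ by a factor in $[e^{-\eta},e^{2\eta}]$.

\emph{Safety.} Sum the bound $\Pr[I=i]\le w_i$ over the indices with
$h_{t_i}(G)\ge t_i$. Since $t_i\ge i\,t_1$,
\begin{equation}\label{eq:safe}
 \Pr[h_t(G)\ge t]\le\frac1\gamma\sum_{i\ge1}e^{-\eta t_i}
 \le\frac1\gamma\sum_{i\ge1}\Bigl(\frac{\gamma^2\delta}{2}\Bigr)^i
 \le\gamma\delta .
\end{equation}
Outside this event, Lemma~\ref{lem:score}(2) gives $N_{2t}(G)\le h_t(G)<t$.

\emph{Accuracy.} Let $m$ be the first index with $t_m>\deg(G)$. Either $m=1$ or
$2^{m-2}\le t_{m-1}\le\deg(G)$, so $m\le L$ and $t_m\le\max\{2\deg(G),t_1\}$. By
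Lemma~\ref{lem:score}(1), $W_m\ge w_m=1/\gamma$. With
$K=\eta^{-1}\ln(L/\gamma^2)$, formula~\eqref{eq:law} gives
\[
 \Pr[I>m]\le\gamma,\qquad
 \Pr[I\le m\text{ and }h_t(G)>K]\le\frac m\gamma\,e^{-\eta K}\le\gamma .
\]
Outside these two events and the one in~\eqref{eq:safe}, we have $t\le t_m$ and
$N_{2t}(G)\le h_t(G)\le K$.
\end{proof}

\subsection{Combined Solution}\label{sec:combine}

Recall that $c_\eps=\min\{1,e^{(10-\eps)/6}\}$. On input $G$, the mechanism
$\Mn$ does the following.
\begin{itemize}
\item Obtain $t$ from Algorithm~\ref{alg:select} with $\eta=\eps/3$,
$\gamma=\beta/5$, and the given $\delta$.
\item Set $\overline G=\Clip(G,2t)$ and $\tau^*=3t$.
\item Return $\Me(\overline G,\eps',\delta')$, where $\eps'=\eps/(6\tau^*)$ and
$\delta'=c_\eps\delta/(4\tau^*)$.
\end{itemize}

\begin{theorem}\label{thm:privacy}
The mechanism $\Mn$ is $(\eps,\delta)$-node-DP.
\end{theorem}

\begin{proof}
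Fix node neighbors $G,G'$, in either order, and an event $S$. On input $G$, let
$p_t$ be the probability of selecting $t$, and let $q_t$ be the probability that
the output lies in $S$ given $t$. Define $p'_t$ and $q'_t$ likewise for $G'$.
Call $t$ \emph{safe} if $N_{2t}(G)<t$. For safe $t$, Lemma~\ref{lem:clip} puts
the two clipped graphs within distance $2t+(t-1)+1=\tau^*$. Lemma~\ref{lem:group}
then gives
\[
 q_t\le e^{\eps/6}q'_t+\frac\delta4\int_0^1c_\eps e^{\eps x/6}\,dx
 \le e^{\eps/6}q'_t+\frac{3\delta}4 ,
\]
because the integrand is at most $e^{5x/3}$, whose integral is
$\frac35(e^{5/3}-1)<3$. By Lemma~\ref{lem:select}, we have
$p_t\le e^{2\eps/3}p'_t$, and the sum of $p_t$ over unsafe $t$ is at most
$\delta/5$. Hence
\[
 \sum_tp_tq_t\le\frac\delta5+\frac{3\delta}4+e^{\eps/6}\sum_{t\text{ safe}}p_tq'_t
 \le\delta+e^{\eps}\sum_tp'_tq'_t .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:utility}
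For every graph $G$, the following hold together with probability at least
$1-\beta$:
\begin{enumerate}
\item $\tau^*\le\max\bigl\{6\deg(G),\,
3\bigl\lceil\frac3\eps\ln\frac{50}{\beta^2\delta}\bigr\rceil\bigr\}$;
\item $\overline G$ arises from $G$ by deleting edges at no more than
$K=\frac3\eps\ln\frac{25L}{\beta^2}$ nodes;
\item $|\Mn(G)-Q(G)|\le|Q(G)-Q(\overline G)|
+\Err\bigl(\overline G,\frac{\eps}{6\tau^*},
\frac{c_\eps\delta}{4\tau^*},\frac\beta3\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
At most $N_{2t}(G)$ nodes reject an edge, so by Lemma~\ref{lem:select}(3) the
first two claims hold except with probability $3\beta/5$. Given $t$, the edge-DP
mechanism meets its error bound on $\overline G$ except with probability
$\beta/3$, and the triangle inequality then gives the third claim. The two
failure probabilities sum to less than $\beta$.
\end{proof}

\paragraph{Running time.}
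We count arithmetic and sampling at unit cost, and assume that the edges are
listed in the public order (otherwise, sort them once). The numbers $N_s(G)$ are
suffix sums of the degree histogram. The condition in~\eqref{eq:score} is
monotone in $k$, so each score takes one binary search. Clipping takes one pass
over the edges. The accuracy event includes $I\le L$, so on that event the first
two steps take $O(N+M)$ time. For a worst-case bound, given a public
$\widehat N\ge N$, stop the loop no later than the first $t_i\ge\widehat N$. This
is post-processing of $I$, and $N_{2t_i}(G)=0$ at that index, so
Lemma~\ref{lem:select} still holds. The loop then has $O(\log\widehat N)$ rounds.

\begin{remark}[Large $\eps$]\label{rem:large}
The two theorems cannot both hold for all $\eps$ with $c_\eps$ replaced by $1$,
even with the weaker bounds in Table~\ref{tab:compare}. Let $\Me$ output a bit
that is $1$ with probability $\min\{\frac12,\delta'e^{(M-1)\eps'}\}$ on graphs
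with $M\ge1$ edges, and is always $0$ on edgeless graphs. This is
$(\eps',\delta')$-edge-DP: the first edge moves at most $\delta'$ of the mass,
and each later edge changes the probability of either output by a factor of at
most $e^{\eps'}$. Take $\beta=\delta=1/4$ and let $G$ be a path with two edges.
For large $\eps$, the bounds say that with probability at least $3/4$ nothing is
clipped and $\tau^*\le14$. In that case
$\delta'e^{\eps'}\ge\delta e^{\eps/84}/56\ge1/2$. So the output is $1$ with
probability at least $3/8>\delta$, whereas it is never $1$ once the middle node
is removed.
\end{remark}

\section{Application}

\paragraph{Edge counting.}
Let $\Me$ add Laplace noise of scale $1/\eps'$ to the number of
edges~\cite{DMNS}. By Theorem~\ref{thm:utility}, the node-DP error is at most
$K\deg(G)+(6\tau^*/\eps)\ln(3/\beta)$ with probability $1-\beta$. For constant
$\eps$ and $\beta$, this is the bound
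$O(\deg(G)\log\log\deg(G)+\log(1/\delta))$ of~\cite{HDD}.

\paragraph{A stand-alone degree bound.}
Run Algorithm~\ref{alg:select} with $\eta=\eps/2$ and $\gamma=\beta/3$, and
release $\tau^*=3t$. By Lemma~\ref{lem:select}, this is $\eps$-node-DP, and
$N_{\tau^*}(G)\le\tau^*$ with probability at least $1-\delta$. With probability
at least $1-\beta$,
\[
 \tau^*\le\max\Bigl\{6\deg(G),\,\frac6\eps\ln\frac{18}{\beta^2\delta}+3\Bigr\}
 \qquad\text{and}\qquad
 N_{\tau^*}(G)\le\frac2\eps\ln\frac{9L}{\beta^2}.
\]
These bounds imply those proved for the LP-based approximator in
\cite[Section~4.3.3]{HDD}, so Algorithm~\ref{alg:select} can replace it in the
other applications of that paper.

\section{Future Work}

Our comparison concerns proved bounds, and we have run no experiments. The
shifted $h$-index and the LP can choose different thresholds on the same graph,
and it would be useful to know which gives the smaller error on real networks.
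The argument also uses the fact that a new node raises each old degree by at
most one. This fails for multigraphs and hypergraphs, which would need a
different score.

\end{document}
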